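# TOTAL CONTACT FORCE ON A CLAMPED THREE-LAYERED PLATE WITH VANISHING CLEARANCE

Claude

*Autonomous unpublished manuscript*

An orthotropic three-layered plate, clamped along its whole smooth edge, is considered above a flat rigid obstacle at depth $\delta\ge0$. The total mass of the reaction measure is shown to be at most a constant times the $L^{3/2}$ norm of the load. The constant is uniform in $\delta$ and in thickness functions that are bounded away from zero and bounded in $H^2$. In particular, the reaction is finite when the obstacle meets the edge. For isotropic materials, and for orthotropic materials of Huber type, the total variation of the load can replace its $L^{3/2}$ norm. On a uniform isotropic circular plate the reaction never exceeds the total downward load, and this bound is sharp. Examples show that no uniform bound holds if the thickness is only confined between two suitable constants, or if curved obstacles are admitted.

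*Key words:* three-layered plate, obstacle problem, reaction measure, prying force, optimal thickness

## 1. Introduction

A plate held at its edge can act as a lever. A support close to the edge may then receive a force much larger than the load, which engineers call prying.

Lovíšek (2002) takes the total mass of the reaction measure as a cost functional for a three-layered plate, and minimizes it over thickness functions bounded in $H^2$. Related problems appear in Khludnev and Sokolowski (1997) and Bock and Lovíšek (2001). His hypothesis (H0) keeps the obstacle strictly below the clamped edge. We ask whether this cost stays bounded when the clearance closes.

The closest result known to us is due to Caffarelli and Friedman (1979). They proved that the reaction in the biharmonic obstacle problem has finite mass if the obstacle is strictly negative on the boundary; see also the survey of Danielli and Haj Ali (2022). For a flat obstacle at depth $\delta$, the energy identity gives a bound of order $1/\delta$. For membranes the question is settled by the pointwise inequality of Lewy and Stampacchia (1970). That inequality fails for plates, whose reactions may be concentrated on curves.

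We treat a plate clamped along its whole smooth edge, under loads of either sign. In Section 3 we bound the total reaction of a flat obstacle by the $L^{3/2}$ norm of the load, uniformly in the clearance and over Lovíšek's class of thicknesses. In Section 4 we obtain the sharp bound for a uniform isotropic disc. From it we deduce a bound by the total variation of the load for Huber materials, in every smooth domain. Section 5 shows that neither the flatness of the obstacle nor the control of the derivatives of the thickness can simply be dropped. We do not know whether the total variation bound holds for all orthotropic materials, or whether a Lipschitz bound on the thickness suffices.

Several tools are borrowed. Section 3 combines the difference quotients of Frehse (1971) with a weighted positivity argument in the manner of Maz'ya (1979). Section 4 applies the potential-theoretic reasoning of Caffarelli and Friedman to a known factorization of $\Delta^2$ on the hyperbolic plane (see Lu and Yang, 2017). Section 5 exploits the sign changes of clamped solutions in narrow regions, which go back to Duffin (1949).

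## 2. Basic relations

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary, and let $V(\Omega)=H^2_0(\Omega)$. We write $\|\cdot\|_p$ for the $L^p$ norm. The space $\mathcal M(\Omega)$ of finite signed measures carries the total variation norm and is compactly embedded in $V^*(\Omega)$.

In Lovíšek's model the distance between the midplanes of the exterior layers is fixed. All rigidities are therefore proportional to the thickness $e$ of these layers:

$$a(e,v,w)=\int_\Omega e\,\mathbb D\nabla^2v:\nabla^2w,\qquad \mathcal A(e)v=\operatorname{div}\operatorname{div}(e\,\mathbb D\nabla^2v)$$

Here $\mathbb D$ is a constant symmetric tensor, positive definite on symmetric matrices. We put $L=\mathcal A(1)$. For an orthotropic material,

$$L=D_{11}\partial_1^4+2(D_{12}+D_{33})\partial_1^2\partial_2^2+D_{22}\partial_2^4$$

For $\delta\ge0$ let $\mathcal K_\delta=\{v\in V(\Omega):v\ge-\delta\}$. This is Lovíšek's set (2.11) when the effective obstacle is the constant $-\delta$. For $\delta=0$ it is his cone (2.12) for a fully clamped plate, with the constraint imposed on all of $\Omega$.

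**State problem.** Given a positive $e\in C(\overline\Omega)$ and $f\in\mathcal M(\Omega)$, find $u=u_\delta\in\mathcal K_\delta$ such that

$$a(e,u,v-u)\ge\langle f,v-u\rangle\qquad\forall v\in\mathcal K_\delta \tag{2.1}$$

The solution exists and is unique. The negative part $f^-$ is the downward load. The reaction $\mu=\mathcal A(e)u-f$ is a non-negative Radon measure supported in $\{u=-\delta\}$, and the cost functional is

$$J_\delta(e,f)=\mu(\Omega)\in[0,\infty]$$

For $\delta>0$ the support of $\mu$ is compact, so $J_\delta<\infty$. Cutting off $\varphi\in V(\Omega)$ near the boundary shows that $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$ whenever $\varphi\ge0$ or $\mu(\Omega)<\infty$.

**Lemma 1.**

1° We have $\|u\|_{H^2}\le C\|f\|_{\mathcal M}$, and $\mu(Q)\le C_Q\|f\|_{\mathcal M}$ for compact $Q\subset\Omega$. The constants are independent of $\delta$ and depend on $e$ only through its minimum and maximum.

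2° If $e_n\to e$ uniformly, $f_n\to f$ in $V^*(\Omega)$ and $\delta_n\to\delta$, then the states converge in $V(\Omega)$ and $J_\delta(e,f)\le\liminf J_{\delta_n}(e_n,f_n)$.

3° If $0\le\delta<\delta'$, then

$$a(e,u_\delta-u_{\delta'},u_\delta-u_{\delta'})\le(\delta'-\delta)(J_\delta-J_{\delta'}) \tag{2.2}$$

In particular, $J_\delta$ increases to $J_0$ as $\delta\downarrow0$.

**Proof.** For 1°, take $v=0$ in (2.1), and then test $\mu$ with a cut-off function.

For 2°, the sets $\mathcal K_{\delta_n}$ converge to $\mathcal K_\delta$ in the sense of Mosco. Indeed, $v\in\mathcal K_\delta$ is approximated by $(\delta_n/\delta)v$ if $\delta>0$ and by itself if $\delta=0$, and weak convergence in $V(\Omega)$ implies uniform convergence. Hence the states converge strongly (Mosco, 1969; Lovíšek, 2002, Theorem 1). The reactions then converge as distributions, and mass is lower semicontinuous.

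For 3°, we may assume $J_\delta<\infty$. The left side of (2.2) equals

$$\int(-\delta-u_{\delta'})\,d\mu_\delta+\int(-\delta'-u_\delta)\,d\mu_{\delta'}$$

Now use $u_{\delta'}\ge-\delta'$ and $u_\delta\ge-\delta$. The last assertion follows from (2.2) and 2°. ∎

The admissible thicknesses will satisfy

**(H1)** $\quad e\in H^2(\Omega),\qquad e\ge e_{\min}>0,\qquad \|e\|_{H^2}\le M$

This class contains the set $\mathcal U_{ad}(\Omega)$ over which Lovíšek minimizes the reaction. In Sections 2–4, constants depend only on $\Omega$, $\mathbb D$, $e_{\min}$ and $M$, unless indicated otherwise. By approximation and Lemma 1, 2°, it suffices to prove upper bounds for $J_\delta$ under the assumption

**(H2)** $\quad\delta>0,\qquad e,f\in C^\infty(\overline\Omega)$

In that case $u$ is smooth near $\partial\Omega$, where it solves a linear equation.

**Lemma 2.** Under (H1) and (H2), we have $u\in W^{3,7/4}(\Omega)\subset C^1(\overline\Omega)$ and

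$$Lu=\frac{\mu}{e}+g_0,\qquad \|g_0\|_p\le C\big(\|f\|_p+\|u\|_{W^{3,7/4}}\big),\quad p=1,\tfrac32 \tag{2.3}$$

Moreover, for every $\eta>0$,

$$\|u\|_{W^{3,7/4}}\le\eta\,\mu(\Omega)+C_\eta\|f\|_1 \tag{2.4}$$

**Proof.** The identity in (2.3) holds with

$$e\,g_0=f-2\nabla e\cdot\operatorname{div}(\mathbb D\nabla^2u)-\nabla^2e:\mathbb D\nabla^2u$$

Thus $Lu\in W^{-1,7/4}$. By the $L^p$ theory of the Dirichlet problem (Agmon et al., 1959), $u\in W^{3,7/4}$ and $\|u\|_{W^{3,7/4}}\le C\|Lu\|_{W^{-1,7/4}}$. The bound for $g_0$ follows from Hölder's inequality and the embeddings $H^1\subset L^{21/2}$ and $W^{1,7/4}\subset L^6$.

The embedding $\mathcal M\subset W^{-1,7/4}$ is compact, and $W^{-1,7/4}\subset V^*$. Ehrling's lemma therefore gives

$$\|u\|_{W^{3,7/4}}\le\eta\|Lu\|_{\mathcal M}+C_\eta\|u\|_{H^2}$$

Insert (2.3) and Lemma 1, 1°, take $\eta$ small and absorb the term with $\|u\|_{W^{3,7/4}}$. ∎

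We shall twice use the function $\phi$ defined by

$$\phi(t)=3t^2-2t^3\quad(0\le t\le1),\qquad\phi(t)=1\quad(t\ge1) \tag{2.5}$$

## 3. A uniform bound for the cost functional

Assume (H1) and (H2). Near a component $\Gamma$ of $\partial\Omega$ we use coordinates $(x,y)\in\Pi=\mathbb T\times(0,y_0)$. Here $x$ is arc length on $\Gamma$, ranging over a circle $\mathbb T$, and $y$ is the distance to $\Gamma$.

In these coordinates $L$ differs from $\operatorname{div}\operatorname{div}(\mathbb A\nabla^2)$ by terms of order at most three. The tensor $\mathbb A(x,y)$ is smooth, symmetric and positive definite. The width $y_0$ will be chosen small, depending only on $\Omega$ and $\mathbb D$.

Let $\chi(y)$ be smooth and non-increasing, equal to $1$ near $y=0$ and to $0$ for $y\ge y_0/2$. Put $U=\chi u$. By (2.3),

$$B(U,\varphi):=\int_\Pi\mathbb A\nabla^2U:\nabla^2\varphi=\int_\Pi\varphi\,d\nu+\int_\Pi g\varphi\qquad\forall\varphi\in H^2_0(\Pi) \tag{3.1}$$

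Here $\nu$ is $\chi\mu$ multiplied by a density bounded above and below by positive constants, and

$$N:=\|g\|_{3/2}+\|U\|_{W^{3,3/2}}\le C\big(\|f\|_{3/2}+\|u\|_{W^{3,7/4}}\big) \tag{3.2}$$

Furthermore,

$$U\ge-\delta\chi(y)\ \text{ in }\Pi,\qquad U=-\delta\chi(y)\ \text{ on }\operatorname{supp}\nu \tag{3.3}$$

The function $W=U_x/y$ is smooth near $y=0$ and vanishes on $y=0$. We first estimate $W$.

**Lemma 3.** If $y_0$ is small enough, then $\int_\Pi y|\nabla^2W|^2\le CN^2$.

**Proof.** Let $\varepsilon>0$, and let $v\in H^2_0(\Pi)$ vanish for $y>y_0/2$. The tensor $\nabla^2((y+\varepsilon)v)-(y+\varepsilon)\nabla^2v$ is a linear function of $\nabla v$ with constant coefficients. Every product of a first and a second derivative is a divergence:

$$2v_iv_{kl}=(v_iv_l)_k+(v_iv_k)_l-(v_kv_l)_i$$

Integration by parts therefore gives

$$B((y+\varepsilon)v,v)\ge c\int y|\nabla^2v|^2-C\int|\nabla v|^2$$

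By Hardy's inequality, $\int|\nabla v|^2\le4y_0\int y|\nabla^2v|^2$. For small $y_0$ we obtain

$$B((y+\varepsilon)v,v)\ge c\int y|\nabla^2v|^2 \tag{3.4}$$

We also have

$$\|\nabla v\|_3^2\le C\int y|\nabla^2v|^2 \tag{3.5}$$

To see this, sum the Sobolev inequalities on Whitney squares. This bounds the left side by $C\int(y^{4/3}|\nabla^2v|^2+y^{-2/3}|\nabla v|^2)$, and Hardy's inequality controls the second term by the first.

Let $\partial^h$ be the difference quotient in $x$ with step $h$. Set $v=\partial^hU/(y+\varepsilon)$ and insert $\varphi=-\partial^{-h}v$ in (3.1). The lower bound in (3.3) does not depend on $x$, so on $\operatorname{supp}\nu$

$$\partial^{-h}v=\frac{U(x+h,y)+U(x-h,y)-2U(x,y)}{h^2(y+\varepsilon)}\ge0$$

Consequently,

$$B((y+\varepsilon)v,v)\le-\int g\,\partial^{-h}v-\int(\partial^h\mathbb A)\nabla^2U(x+h,y):\nabla^2v\le CN\|\nabla v\|_3$$

where the last integral was integrated by parts once. With (3.4) and (3.5) this yields $\int y|\nabla^2v|^2\le CN^2$. Let $h\to0$ and then $\varepsilon\to0$. ∎

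The next lemma rests on a property of beams. Between a clamped end and a point of contact with a flat obstacle, the shear force has a favourable sign. Lemma 3 controls the deviation of the plate from a family of such beams.

We extend $U,W,g,\nu$ periodically in $x$, and by zero for $y\ge y_0$.

**Lemma 4.** There is a function $m$ on $\mathbb T$ with $\|m\|_{3/2}\le CN$ such that

$$\int_{\{|x-x_0|\le y\}}\frac{d\nu}{y}\le m(x_0)\qquad\forall x_0 \tag{3.6}$$

**Proof.** Translate so that $x_0=0$. We may assume that the cone $\{|x|\le y\}$ meets $\operatorname{supp}\nu$. Let $z_*=(x_*,r)$ be a lowest point of the intersection, so that $r>0$ and $|x_*|\le r$. By (3.3) and the monotonicity of $\chi$,

$$U(z_*)\le0,\qquad U_y(z_*)\ge0,\qquad W(z_*)=0 \tag{3.7}$$

*1° The test function.* Let $B_0$ be the form on the half-plane with the constant tensor $\mathbb A_0=\mathbb A(0,0)$. Let $L_0=p(\partial_x,\partial_y)$ be the corresponding operator, so $p$ is a positive definite quartic form. Put

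$$P(x,y)=\frac{c_0\,y^3}{p(y,-x)}$$

with $c_0>0$ chosen so that $\int P\,dx=1$ for all $y>0$.

We have $L_0P=0$. Indeed, if the roots $\tau_j$ of $p(1,\tau)$ are simple, partial fractions express $P$ as a combination of the solutions $(x+\tau_jy)^{-1}$. Multiple roots are covered by continuity.

With $\phi$ from (2.5), define

$$\Phi(x,y)=\phi(y/r)\,P(x,y+r)$$

This function is non-negative and $C^{1,1}$, and it vanishes with its gradient on $y=0$. It satisfies $\Phi\ge c/y$ for $y\ge\max(r,|x|)$. With $s=y+r$,

$$|\nabla^k\Phi|\le Cs^{3-k}(|x|+s)^{-4},\qquad k=0,1,2 \tag{3.8}$$

The left side of (3.6) is thus at most $C\int\Phi\,d\nu$. By (3.1), applied to the periodization of $\Phi$,

$$\int\Phi\,d\nu=B_0(U,\Phi)+R,\qquad R=\int(\mathbb A-\mathbb A_0)\nabla^2U:\nabla^2\Phi-\int g\Phi$$

*2° The remainder.* Integrate the first term of $R$ by parts once. Integrate by parts a second time in the resulting term that contains $\nabla\mathbb A$. Since $|\mathbb A-\mathbb A_0|\le C(|x|+y)$, we obtain from (3.8), with $F=|g|+|\nabla^2U|+|\nabla^3U|$,

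$$|R|\le C\int\frac{s^2}{(|x|+s)^3}\,F\,dx\,dy\le C\int_0^{y_0}\mathsf M[F(\cdot,y)](0)\,dy \tag{3.9}$$

Here $\mathsf M$ is the Hardy–Littlewood maximal operator in $x$.

*3° The main term.* We claim that

$$B_0(U,\Phi)\le CI,\qquad I=\int_{\{y<2r\}}\frac{y|\nabla^2W|}{(r+|x|)^2}\,dx\,dy \tag{3.10}$$

Both sides are unchanged when $U$ and $\Phi$ are replaced by $r^{-3}U(r\,\cdot)$ and $r\Phi(r\,\cdot)$. We may therefore take $r=1$. Write

$$U=G(y)+Z,\qquad G(y)=U(x_*,y),\qquad Z(x,y)=\int_{x_*}^xyW(\xi,y)\,d\xi$$

Since $\int\Phi\,dx=\phi(y)$ and $G(0)=G'(0)=0$, relations (3.7) give

$$B_0(G,\Phi)=p(0,1)\int_0^1G''\phi''\,dy=p(0,1)\,[12G(1)-6G'(1)]\le0$$

Let $\kappa(y)$ be smooth, equal to $1$ for $y\le3/2$ and to $0$ for $y\ge2$. Since $L_0\Phi=0$ for $y>1$, we have $B_0(Z,\Phi)=B_0(\kappa Z,\Phi)$. Put $S=\mathbb R\times(0,2)$. By (3.8), Fubini's theorem and $W(x,0)=0$,

$$|B_0(\kappa Z,\Phi)|\le C\int_S\frac{|Z|+|\nabla Z|+|\nabla^2Z|}{(1+|x|)^4}\le C\int_S\frac{|\nabla W|+y|\nabla^2W|}{(1+|x|)^3} \tag{3.11}$$

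It remains to estimate the term with $\nabla W$. Let $S_0=(-2,2)\times(\frac12,2)$, and let $\ell$ be the affine function for which $W-\ell$ and its gradient have zero mean on $S_0$. We use Poincaré's inequality on $S_0$, the embedding $W^{2,1}(S_0)\subset C(\overline{S_0})$, and the elementary inequalities

$$\int_0^2|h|\le C\int_0^2y|h'|+C\int_{1/2}^2|h|,\qquad\int_{\mathbb R}\frac{|h|}{(1+|x|)^3}\le C\int_{\mathbb R}\frac{|h'|}{(1+|x|)^2}+C\int_{-2}^2|h|$$

Together they give

$$\sup_{S_0}|W-\ell|+\int_S\frac{|\nabla(W-\ell)|}{(1+|x|)^3}\le CI$$

Since $W(x,0)=0$, integration along vertical segments gives $\int_{-2}^2|\ell(x,0)|\,dx\le CI$. Since $W(z_*)=0$, we also have $|\ell(x_*,1)|\le CI$. These two bounds imply $|\nabla\ell|\le CI$. Hence (3.11) is at most $CI$, which proves (3.10).

*4° Conclusion.* Put $\sigma(x)=(\int y|\nabla^2W|^2dy)^{1/2}$. The Cauchy–Schwarz inequality in $y$ gives

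$$I\le C\int\frac{r\,\sigma(x)}{(r+|x|)^2}\,dx\le C\,\mathsf M\sigma(0)$$

Thus (3.6) holds with $m=C\,\mathsf M\sigma+C\int_0^{y_0}\mathsf M[F(\cdot,y)]\,dy$. The maximal theorem and Lemma 3 give $\|m\|_{3/2}\le CN$. ∎

**Theorem 1.** Let $e$ satisfy (H1) and let $f\in L^{3/2}(\Omega)$. Then, for every $\delta\ge0$,

$$J_\delta(e,f)+\|u_\delta\|_{W^{3,7/4}(\Omega)}\le C\|f\|_{3/2}$$

where $C$ depends only on $\Omega$, $\mathbb D$, $e_{\min}$ and $M$.

**Proof.** Assume first (H2). Integration of (3.6) over $x_0\in\mathbb T$ gives $2\nu(\Pi)\le CN$. We add these bounds over the components of $\partial\Omega$ and use Lemma 1, 1° on the remaining compact set. By (3.2),

$$\mu(\Omega)\le C\big(\|f\|_{3/2}+\|u\|_{W^{3,7/4}}\big)$$

Since $\mu(\Omega)<\infty$, inequality (2.4) with small $\eta$ proves the estimate. The general case follows from Lemma 1, 2° and weak lower semicontinuity of the norm. ∎

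**Corollary 1.** Let $\mathcal U\ne\emptyset$ be a closed subset of $C(\overline\Omega)$ whose elements satisfy (H1). Let $e\mapsto f_e$ be continuous from $\mathcal U$ to $L^{3/2}(\Omega)$, as it is for a fixed $L^{3/2}$ load plus the weight of the plate. Then:

1° The minimum $j_\delta$ of $J_\delta(e,f_e)$ over $\mathcal U$ is attained for every $\delta\ge0$, and $j_\delta\uparrow j_0<\infty$ as $\delta\downarrow0$.

2° As $\delta\downarrow0$, every uniform limit point of optimal thicknesses is optimal for $\delta=0$.

3° $\|u_\delta-u_0\|_{H^2}=O(\sqrt\delta)$, uniformly in $e\in\mathcal U$.

**Proof.** The set $\mathcal U$ is compact, so the minima exist by Lemma 1, 2°. Theorem 1 gives $j_0<\infty$, and $j_\delta$ is monotone by Lemma 1, 3°. If optimal thicknesses for $\delta_n\to0$ converge to $e$, then

$$j_0\le J_0(e,f_e)\le\liminf j_{\delta_n}\le j_0$$

This proves 1° and 2°. Assertion 3° follows from (2.2) and Theorem 1. ∎

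## 4. Bounds in terms of the total load

Let $\mathbb B$ be the unit disc, and put $\rho=1-|z|^2$.

**Theorem 2.** Let $\Omega=\mathbb B$, $L=\Delta^2$ and $e\equiv1$. Then

$$J_\delta(1,f)\le f^-(\mathbb B)\qquad\forall f\in\mathcal M(\mathbb B),\quad\forall\delta\ge0$$

Equality holds when $\delta=0$ and $f\le0$.

**Proof.** If $\delta=0$ and $f\le0$, then $u=0$ and $\mu=-f$. For the inequality, Lemma 1 allows us to assume that $\delta=0$ and that $f$ is smooth; one approximates $f^+$ and $f^-$ separately.

Put $\mathcal H=-\Delta+8\rho^{-2}$. For a distribution $v$ on $\mathbb B$ and $k=\Delta(v/\rho)$, direct differentiation gives

$$\Delta^2v=\rho\Delta k-8z\cdot\nabla k-16k,\qquad\text{so that}\qquad\mathcal H(\rho^2k)=-\rho\,\Delta^2v$$

Let $q=\rho^2\Delta(u/\rho)$. Let $h\in H^1_0(\mathbb B)$ solve $\mathcal Hh=\rho f^+$; then $h$ is continuous in $\mathbb B$ and non-negative. The function $t=q+h$ satisfies

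$$\mathcal Ht=\rho(f^--\mu),\qquad t/\rho\in L^2(\mathbb B) \tag{4.1}$$

The second statement follows from Hardy's inequalities.

*1° We show that $t\ge0$.* By (4.1), $\Delta t-\rho\mu\in L^2_{loc}$. Locally, therefore, $t$ is a continuous function plus the logarithmic potential of a part of $\rho\mu/2\pi$. We use this upper semicontinuous representative of $t$, and the corresponding one of $q$.

Suppose that $q(z_0)<0$ at some $z_0\in\operatorname{supp}\mu$. Then $u/\rho$ is strictly superharmonic near $z_0$. This is impossible, because $u/\rho$ attains its minimum $0$ at $z_0$. Hence $t\ge q\ge0$ on $\operatorname{supp}\mu$.

We now use the continuity principle (Ransford, 1995, Theorem 3.1.3). It states that, at a point of the support of a finite compactly supported measure, the lower limit of the logarithmic potential equals its lower limit taken along the support. Thus $\liminf_{z\to z_0}t(z)\ge0$ for every $z_0\in\operatorname{supp}\mu$.

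For $\gamma>0$, the function $t_\gamma=(t+\gamma)^-$ consequently vanishes near $\operatorname{supp}\mu$. Off this support, $t\in H^2_{loc}$ and $\mathcal Ht\ge0$. Testing with $\zeta^2t_\gamma$, where $\zeta\in C_0^\infty(\mathbb B)$, gives

$$8\int\frac{\zeta^2t_\gamma^2}{\rho^2}\le\int|\nabla\zeta|^2t_\gamma^2$$

Let $\zeta\uparrow1$, with $|\nabla\zeta|\le C/\rho$ supported in shrinking boundary layers. The right side tends to zero by (4.1). Hence $t_\gamma=0$ for every $\gamma>0$, that is, $t\ge0$.

*2° We test (4.1).* By Hardy's inequalities, the map $\varphi\mapsto\rho\,\mathcal H(\varphi/\rho)$ is continuous from $V(\mathbb B)$ to $L^2$. Therefore (4.1) gives

$$\langle f^--\mu,\varphi\rangle=\int t\,\mathcal H(\varphi/\rho)\qquad\forall\varphi\in V(\mathbb B)$$

Take $\varphi=\phi(\rho/\varepsilon)$ with $0<\varepsilon<1$. With primes denoting derivatives in $\rho$,

$$\mathcal H\Big(\frac\varphi\rho\Big)=\frac{4(1-\rho)}{\rho}\Big(\frac{2\varphi'}\rho-\varphi''\Big)+\frac{4\varphi'}\rho+\frac{4\varphi}{\rho^2}$$

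The bracket equals $6/\varepsilon^2$ for $\rho<\varepsilon$ and $0$ for $\rho>\varepsilon$, so the whole expression is non-negative. Hence $\int\varphi\,d\mu\le\int\varphi f^-$. Let $\varepsilon\to0$. ∎

The disc now serves as a model for other domains. We assume

**(H3)** $\quad L$ is the square of a second-order elliptic operator with real constant coefficients.

This holds for isotropic materials, and for orthotropic materials satisfying Huber's relation $D_{12}+D_{33}=\sqrt{D_{11}D_{22}}$.

**Theorem 3.** Under (H1) and (H3), in every bounded smooth domain,

$$J_\delta(e,f)\le C\|f\|_{\mathcal M}\qquad\forall f\in\mathcal M(\Omega),\quad\forall\delta\ge0$$

where $C$ depends only on $\Omega$, $\mathbb D$, $e_{\min}$ and $M$.

**Proof.** We may assume (H2) and, after a linear change of variables, $L=\Delta^2$. Let $\Gamma$ and $\chi$ be as in Section 3. Let $\Psi$ map $\mathbb B$ conformally onto the side of $\Gamma$, in the Riemann sphere, that contains $\Omega$. By the Kellogg–Warschawski theorem, $\Psi$ is a smooth diffeomorphism up to the boundary.

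Put $U=(\chi u)\circ\Psi$, extended by zero. Then $U\in H^2_0(\mathbb B)$ and $U\ge-\delta$. Up to terms of order at most three, $\Delta^2(v\circ\Psi)$ equals $|\Psi'|^4(\Delta^2v)\circ\Psi$. Hence (2.3) gives

$$\Delta^2U=\nu+g$$

Here $\nu\ge0$ is comparable to the pull-back of the restriction of $\mu$ to $\{\chi=1\}$. The measure $g$ collects $g_0$, the lower-order terms and the remaining part of $\chi\mu$. This last part lies in a fixed compact subset of $\Omega$, so Lemmas 1 and 2 give

$$\|g\|_{\mathcal M}\le C\big(\|f\|_1+\|u\|_{W^{3,7/4}}\big)$$

Since $U=-\delta$ on $\operatorname{supp}\nu$, the function $U$ solves the state problem in $\mathbb B$ with load $g$ and reaction $\nu$. By Theorem 2, $\nu(\mathbb B)\le\|g\|_{\mathcal M}$. We add over the components of $\partial\Omega$, include the interior part of $\mu$, and absorb by (2.4), as in Theorem 1. ∎

An obstacle $\psi-\delta$ with $\psi\in V(\Omega)$ reduces to the flat one by subtracting $\psi$. Theorems 1–3 then apply with $f-\mathcal A(e)\psi$ in place of $f$, provided this load lies in the required space. In the setting of Theorem 2 we obtain

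$$\mu(\mathbb B)\le(\Delta^2\psi-f)^+(\mathbb B)$$

Thus the Lewy–Stampacchia inequality, although false pointwise for plates, holds in integrated form on the disc.

## 5. Unbounded reactions

In this section $\mathbb D$ is the identity, which describes an isotropic material with zero Poisson ratio, and $(x,y)$ are Cartesian coordinates. We first construct a pair of stiff ribs which forces contact.

Let $X$ be the Hilbert space of $v\in H^2_{loc}(\mathbb R^2)$ with $v=0$ for $y\le0$ and $\nabla^2v\in L^2$, normed by $\|\nabla^2v\|_2$. By Hardy's inequalities, $C_0^\infty(\{y>0\})$ is dense in $X$.

**Lemma 5.** There is a smooth function $E\ge1$, with $E-1$ compactly supported, for which no function $U=4y^2+v$ with $v\in X$ satisfies

$$U\ge0,\qquad\operatorname{div}\operatorname{div}(E\nabla^2U)=0\qquad\text{in }\{y>0\}$$

**Proof.** On the channel $Q=(-1,1)\times(0,\pi/k)$ consider

$$\varphi=(1-x^2)^2\sin^{12}(ky)$$

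Put $T=132k^2/\sin^2(ky)$ and $Y=(1-x^2)T$. Differentiation gives, for $k\le1$,

$$\frac{\Delta^2\varphi}{\sin^{12}(ky)}=24-8Y+\frac{15}{22}Y^2+16x^2T+O\big(k^2(1+T)\big)$$

The quadratic in $Y$ has negative discriminant, and $T=Y+x^2T$. The explicit terms are therefore at least $c(1+T)$. We fix $k$ so small that $\Delta^2\varphi>0$ in $Q$.

Choose a smooth $\theta\ge0$ with

$$\{\theta>0\}=\{1<|x|<2,\ -1<y<\pi/k\}$$

We call the two parts of this set in $\{y>0\}$ the ribs. Suppose that for every $n$ a solution $U_n=4y^2+v_n$ exists for $E=1+n\theta$. Then $v_n$ minimizes over $X$ the functional

$$\int|\nabla^2v|^2+n\int_{\{y>0\}}\theta\,|\nabla^2(4y^2+v)|^2$$

Comparison with a fixed $v\in X$ equal to $-4y^2$ on the ribs shows that the minima are bounded. A subsequence of $v_n$ thus converges weakly to some $v\in X$.

The limit $U=4y^2+v$ is non-negative, biharmonic outside the closed ribs, and affine on each rib. It is clamped on $y=0$, so it vanishes on the ribs. Hence $U$ has zero Cauchy data on the vertical sides of $Q$, while $\varphi\in H^2_0(Q)$ vanishes to high order on the horizontal sides. It follows that

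$$0=\int_Q\Delta U\Delta\varphi=\int_QU\Delta^2\varphi$$

So $U=0$ in $Q$. The complement of the closed ribs in the half-plane is connected, and analyticity gives $U\equiv0$. Then $v=-4y^2$ for $y>0$, which contradicts $\nabla^2v\in L^2$. ∎

**Theorem 4.** Let $\Omega=\mathbb B$ and let $\mathbb D$ be the identity.

1° For the upward load $f\equiv64$ we have $J_\delta(1,f)=0$. However, there is $\Lambda<\infty$ such that

$$\sup\{J_\delta(e,f):\ \delta>0,\ e\in C^\infty(\overline{\mathbb B}),\ 1\le e\le\Lambda\}=\infty$$

2° Let $e\equiv1$ and $f\equiv-64$. The obstacles $\psi_\varepsilon=-4(\rho-\varepsilon)^2$, $0<\varepsilon<1$, are non-positive, negative on the edge, and bounded in every $C^k(\overline{\mathbb B})$. Their total reactions tend to infinity as $\varepsilon\to0$.

**Proof.** 1° For $e\equiv1$ the solution is $u^*=\rho^2$, and $\mu=0$.

Take $E$ from Lemma 5 and $\Lambda=\max E$. For $v\in X$ write $\nu(v)=\operatorname{div}\operatorname{div}(E\nabla^2(4y^2+v))$ in $\{y>0\}$. For $K>0$, consider the set of $v\in X$ with

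$$\|\nabla^2v\|_2^2\le K,\qquad4y^2+v\ge0,\qquad\nu(v)\ge0$$

This set is weakly compact. On it the mass of $\nu(v)$ is weakly lower semicontinuous, and by Lemma 5 it is never zero. The mass is therefore at least some $c_K>0$.

Fix $n$ distinct points $z_i\in\partial\mathbb B$. At each of them take Cartesian coordinates with the $y$-axis along the inner normal. For small $\varepsilon$, let $e_\varepsilon=E(\cdot/\varepsilon)$ in these coordinates near each $z_i$, and $e_\varepsilon=1$ elsewhere. Let $u_\varepsilon$ be the state for $e_\varepsilon$ and $\delta=0$. Taking $v=u^*$ in (2.1), we find

$$\|\nabla^2(u_\varepsilon-u^*)\|_2^2\le\|(e_\varepsilon-1)\nabla^2u^*\|_2^2\le\tfrac12Kn\varepsilon^2$$

with $K$ independent of $n$ and $\varepsilon$.

In the coordinates at $z_i$, the functions $\varepsilon^{-2}(u_\varepsilon-u^*)(\varepsilon\,\cdot)$, extended by zero, are bounded in $X$. Along a subsequence they converge weakly to some $v^i$. The points $z_i$ are distinct, so $\sum_i\|\nabla^2v^i\|_2^2\le Kn/2$. At least $n/2$ of the limits thus satisfy $\|\nabla^2v^i\|_2^2\le K$.

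Since $\varepsilon^{-2}u^*(\varepsilon\,\cdot)\to4y^2$ in $C^2_{loc}$, we have $4y^2+v^i\ge0$. The scaling preserves the mass of the reaction, and the rescaled load $64\varepsilon^2$ tends to zero. Hence the rescaled reactions converge to $\nu(v^i)$ as distributions, and $\nu(v^i)\ge0$. Along the subsequence,

$$\liminf J_0(e_\varepsilon,f)\ge c_Kn/2$$

As $n$ is arbitrary and $J_\delta\uparrow J_0$, the assertion follows.

2° Without an obstacle the solution is $-\rho^2$. Let $0\le\vartheta\le1$ be smooth, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. The functions $-\rho^2\vartheta(\rho/\varepsilon)$ lie above $\psi_\varepsilon$ and converge to $-\rho^2$ in $H^2$. The solution $u_\varepsilon$ is the energy projection of $-\rho^2$ onto the admissible set, so $u_\varepsilon\to-\rho^2$ in $H^2$. By uniqueness, $u_\varepsilon$ is radial.

Suppose that the total reactions are bounded along a sequence $\varepsilon\to0$. For almost every radius $s$,

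$$2\pi s\,(\Delta u_\varepsilon)'(s)=(\Delta^2u_\varepsilon)(\{|z|<s\})$$

Thus $u_\varepsilon$ is bounded in $W^{3,\infty}$ on $\{\frac12<|z|<1\}$, and converges there to $-\rho^2$ in $C^2$. Both functions are clamped, so $|u_\varepsilon+\rho^2|\le o(1)\rho^2$ on this annulus. In particular, $u_\varepsilon<0$ on the circle $\rho=\varepsilon$ for small $\varepsilon$. This is a contradiction, since $\psi_\varepsilon=0$ on that circle. ∎
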